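# A Short Convergence Proof for the Penalty-Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender, Crouzeix, and Fedit proved that, for a convex program in $\mathbb{R}^N$ with a nonempty compact optimal set, the proximal method with increasing exterior penalties approaches this set whenever the errors in the subproblems tend to zero. An elementary proof is given under the same assumptions. It consists of one compactness argument and one comparison of each iterate with a nearby point.

**Key Words.** Convex programming, exterior penalties, inexact proximal methods, nonsummable errors.

## 1. Introduction

Given a convex function $f:\mathbb{R}^N\to\mathbb{R}$ and a nonempty closed convex set $C\subset\mathbb{R}^N$, we are concerned with the problem

$$(\mathrm P)\qquad \alpha=\inf\{f(x): x\in C\},$$

whose optimal set $S$ is assumed nonempty and compact. The constraint is handled by penalty functions $\Phi_n$ with three properties:

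- (H1) each $\Phi_n:\mathbb{R}^N\to\mathbb{R}$ is convex;
- (H2) $0\le\Phi_n\le\Phi_{n+1}$;
- (H3) $\Phi_n=0$ on $C$, and $\Phi_n(x)\to+\infty$ for each $x\notin C$.

Write $f_n=f+\Phi_n$, and let tolerances $\epsilon_n\ge0$ be given. The penalty-proximal method of Auslender, Crouzeix, and Fedit (Ref. 1) starts from any $x_0$ and accepts as $x_{n+1}$ any point such that

$$f_n(x_{n+1})+\tfrac12\|x_{n+1}-x_n\|^2\le f_n(x)+\tfrac12\|x-x_n\|^2+\epsilon_n,\qquad\forall x\in\mathbb{R}^N.\tag{1}$$

The main theorem of Ref. 1 (Theorem 2.1 there and below) says that, if $\epsilon_n\to0$, then $\{x_n\}$ is bounded and can accumulate only at optimal points. Our purpose is to give a short proof of this theorem. The refinements that Ref. 1 derives from it under further assumptions are not treated here.

The proximal method is due to Martinet (Ref. 2) and Rockafellar (Ref. 3), and Kaplan (Ref. 4) combined it with penalties of another type, assuming summable errors. After Ref. 1, proximal iterations on a varying objective were studied in more general settings, notably through variational convergence [Lemaire (Ref. 5), Alart and Lemaire (Ref. 6), Bahraoui and Lemaire (Ref. 7), Tossings (Ref. 8)]. Nonsummable errors were considered by Zaslavski (Ref. 9) for a fixed coercive objective, and by Le, Mordukhovich, and Théra (Ref. 10) for a fixed monotone operator with a Tikhonov term.

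The closest argument known to us is that of Ref. 1 itself. We keep its guiding idea: far from $S$, a step reduces the distance to $S$ by a fixed amount. This pattern is also classical for subgradient methods; see Shor (Ref. 11). Our Lemma 2.1 is a counterpart, in function values, of Lemma 2.3 of Ref. 1, and it rests on the covering argument of Dini's theorem.

The simplification is to apply (1) at one point only. This point is obtained by moving $x_{n+1}$ a small fixed distance toward the optimal point nearest to $x_n$. The resulting inequality shows at once that the iterates enter any neighborhood of $S$ and that they stay there. No subgradients, exact proximal points, or convergence theory for sets or functions are needed, and boundedness requires no separate proof.

## 2. Theoretical Results

In this section, $f$, $C$, and $\Phi_n$ are as in Section 1; in particular, $S$ is nonempty and compact. We write $(\cdot,\cdot)$ for the inner product and $d(x)$ for the distance from $x$ to $S$. The functions $f_n$ are finite and convex, hence continuous. By (H2) and (H3),

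$$f_n\le f_{n+1},\qquad f_n=\alpha\ \text{ on } S,\qquad \lim_{n\to\infty}f_n(x)>\alpha\ \text{ for } x\notin S.\tag{2}$$

Indeed, the limit is $f(x)$ if $x\in C$, and $+\infty$ otherwise.

**Lemma 2.1.** For each $r>0$, there are $\mu\in\,]0,r]$ and an integer $m$ such that

$$f_n(x)-\alpha\ge\mu\|x-p\|,\qquad\text{whenever } n\ge m,\ \ d(x)\ge r,\ \ p\in S.\tag{3}$$

**Proof.** By (2), the open sets $\{w: f_n(w)>\alpha+1/n\}$, $n\ge1$, increase with $n$ and cover the compact set $K=\{w:d(w)=r\}$. Hence one of them, with index $m$, contains $K$.

Let $n,x,p$ be as in (3). Since $d$ is continuous, the segment $[p,x]$ meets $K$ at some point $w$, and $0<\|w-p\|\le D$, where $D=r+\operatorname{diam}S$. By convexity and $f_n(p)=\alpha$,

$$\frac{f_n(x)-\alpha}{\|x-p\|}\ge\frac{f_n(w)-\alpha}{\|w-p\|}\ge\frac1{mD}.$$

Take $\mu=\min\{r,1/(mD)\}$. □

**Theorem 2.1.** If $\{x_n\}$ satisfies (1) and $\epsilon_n\to0$, then $d(x_n)\to0$. Consequently, $\{x_n\}$ is bounded, and each of its limit points is in $S$.

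**Proof.** Fix $r>0$, take $\mu$ and $m$ from Lemma 2.1, and choose $n_0\ge m$ so that $\epsilon_n\le\mu^2/4$ for $n\ge n_0$. We claim that

$$d(x_{n+1})\le\max\{r,\ d(x_n)-\mu/4\},\qquad\forall n\ge n_0.\tag{4}$$

We may suppose that $d(x_{n+1})>r$. Let $p$ be a point of $S$ nearest to $x_n$, and write

$$x_{n+1}=p+Re,\qquad\|e\|=1,\qquad R\ge d(x_{n+1})>\mu.$$

The point $z=x_{n+1}-\mu e$ lies on the segment $[p,x_{n+1}]$, so convexity and (3) give

$$f_n(x_{n+1})-f_n(z)\ge(\mu/R)\,[f_n(x_{n+1})-\alpha]\ge\mu^2.\tag{5}$$

On the other hand, putting $x=z$ in (1) and expanding the square, we get

$$f_n(x_{n+1})-f_n(z)\le\mu\,(e,x_n-x_{n+1})+\tfrac12\mu^2+\epsilon_n.\tag{6}$$

Since $\epsilon_n\le\mu^2/4$, these two inequalities yield

$$\mu/4\le(e,x_n-x_{n+1})=(e,x_n-p)-R\le d(x_n)-d(x_{n+1}),\tag{7}$$

which proves (4).

By induction, (4) gives

$$d(x_{n_0+k})\le\max\{r,\ d(x_{n_0})-k\mu/4\},\qquad\forall k\ge0.\tag{8}$$

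Thus $d(x_n)\le r$ for all large $n$. As $r$ is arbitrary, $d(x_n)\to0$. The other two assertions follow because $S$ is compact. □

**Remark 2.1.** The proof in Ref. 1 has four parts:

- (a) inf-compactness of $f_n$ for large $n$, obtained from recession cones;
- (b) an estimate of the distance from $x_{n+1}$ to the exact proximal point, obtained from strong convexity;
- (c) an inequality for subgradients outside a level set, obtained from their representation by limits of gradients;
- (d) an analysis of three cases, with several families of auxiliary sets and a double limit of Hausdorff distances.

Here (a) is unnecessary, because $K$ is compact from the outset. Parts (b) and (c) are unnecessary, because the chord from $z$ to $x_{n+1}$ replaces the subgradient, and its fixed length lets it absorb the error $\epsilon_n$. Part (d) is unnecessary, because the decrease is proved under a condition on the *new* iterate alone, namely $d(x_{n+1})>r$. The neighborhood $\{x:d(x)\le r\}$ therefore traps the iterates without having to be enlarged.

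The same computation allows a variable proximal parameter.

**Theorem 2.2.** In (1), replace the factor $\frac12$ on both sides by $1/(2c_n)$, where $c_n>0$. The conclusions of Theorem 2.1 hold provided that

$$\sum_{n=0}^\infty c_n=+\infty,\qquad \epsilon_n/\min\{1,c_n\}\to0.\tag{9}$$

**Proof.** Fix $r$, $\mu$, $m$ as before, and put $t_n=\mu\min\{1,c_n\}$. For all large $n$, we have $n\ge m$ and $\epsilon_n\le\mu t_n/4$. For such an $n$, suppose that $d(x_{n+1})>r$, define $p,R,e$ as before, and take $z=x_{n+1}-t_ne$. In place of (5) and (6), we obtain

$$\mu t_n\le f_n(x_{n+1})-f_n(z)\le\frac{t_n}{c_n}(e,x_n-x_{n+1})+\frac{t_n^2}{2c_n}+\epsilon_n.$$

Since $t_n\le\mu c_n$, the last two terms add up to at most $3\mu t_n/4$. Hence, as in (7),

$$\mu c_n/4\le(e,x_n-x_{n+1})\le d(x_n)-d(x_{n+1}).$$

Thus $d(x_{n+1})\le\max\{r,\ d(x_n)-\mu c_n/4\}$ for all large $n$. Since $\sum c_n$ diverges, $d(x_n)\le r$ from some index on, and we conclude as before. □

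**Remark 2.2.** Remark 2.1 of Ref. 1 states this extension for nondecreasing $\{c_n\}$ with $c_n\epsilon_n\to0$. For nondecreasing $\{c_n\}$, condition (9) reduces to $\epsilon_n\to0$, so the assumption on $c_n\epsilon_n$ can be dropped.

## 3. Computational Efficiency

We close with two observations on the accuracy required in the subproblems (1).

**3.1.** The proof of (8) uses only the bound $\epsilon_n\le\mu^2/4$ for $n\ge n_0\ge m$. A fixed tolerance therefore suffices to come within a prescribed distance $r$ of $S$. If $\epsilon_n\le\mu^2/4$ for all $n\ge m$, then

$$d(x_n)\le r,\qquad\text{for all } n\ge m+4d(x_m)/\mu.$$

The constants $\mu$ and $m$ depend on $r$, $f$, $C$, and the penalties, but not on $x_0$. They come from a compactness argument, so this estimate does not by itself provide a stopping rule.

**3.2.** If one knows only that $\epsilon_n\to0$, the boundedness of $S$ cannot be omitted, and the whole sequence need not converge. To see this, take $C=\mathbb{R}$ and $\Phi_n=0$. Any sequence of minimizers of $f$ then satisfies (1) with $\epsilon_n=\frac12|x_{n+1}-x_n|^2$. For $f=0$, the choice $x_n=\sqrt n$ gives an unbounded sequence. For $f(x)=\max\{0,|x|-1\}$, whose optimal set is compact, the choice $x_n=\sin\sqrt n$ gives a sequence with no limit. In both examples, $\epsilon_n\to0$.
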